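\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{note}{Note}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\title{Arctic Auctions with Few Goods or Few Buyers:\\ Exact Equilibria in Nearly Linear Expected Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vazirani gave the first combinatorial polynomial-time algorithm for the Arctic Auction. Garg, Taherijam and Vazirani then gave a strongly polynomial one, with a running time bound that is at least quartic in the number of buyers and goods. We show that the polynomial overhead can be confined to the smaller side of the market.

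Suppose the auction has $N$ positive utilities and at most $k$ goods, or at most $k$ buyers, or more generally a vertex cover of size $k$ in its graph of positive utilities. We give a strongly polynomial Las Vegas algorithm that finds exact equilibrium prices and allocations with $O(N\log^2N+k^8\log^6k)$ arithmetic operations in expectation. This is nearly linear for $k\le N^{1/8}$, with no assumption on ties or on the magnitudes of budgets and utilities. The same bound holds for linear Fisher markets. It extends to stepwise increasing marginal costs, with $N$ enlarged to account for the steps.
\end{abstract}

\section{Introduction}

This paper studies how fast an exact equilibrium of Klemperer's \emph{Arctic Auction} \cite{Kle18} can be computed. Each buyer submits a budget and a value for each good. She receives the goods that give her the most value for money, and is refunded if all of them are too expensive. Vazirani \cite{Vaz25} showed that the equilibria are captured by a rational convex program, and computed one with a weakly polynomial number of max-flows. Garg, Taherijam and Vazirani \cite{GTV26} obtained the strongly polynomial bound
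\[
O\bigl((n+m)^3\,(N+(n+m)\log(n+m))\bigr)
\]
for $n$ buyers, $m$ goods and $N$ positive utilities.

\subsection{Markets with a Small Side}

The auction was designed to let many account holders choose among a few assets. The opposite shape also occurs, for instance when a few advertisers with budgets compete for many items. To treat both at once, call a set of buyers and goods a \emph{cover} if it contains $i$ or $j$ whenever buyer $i$ has positive utility for good $j$. The set of all goods is a cover, and so is the set of all buyers.

\begin{theorem}\label{thm.main}
Consider an Arctic Auction with $n$ buyers, $m$ goods and $N$ positive utilities that has a cover of size at most $k$, where $k\ge2$. Exact equilibrium prices and allocations can be computed by a strongly polynomial Las Vegas algorithm within each of the following bounds on the expected number of arithmetic operations.
\begin{enumerate}
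\item $O\bigl(N\log N+(n+m)\log^2N+k^8\log^6k\bigr)$.
\item $O\bigl(N+n\log n+k^8\log^6k\bigr)$, if $m\le k$.
\item $O\bigl(N\log^2N+(k^{5/2}\sqrt{n+m}+k^4)\log^4(NU)\bigr)$, if all budgets and utilities are integers not exceeding $U$.
\end{enumerate}
\end{theorem}

The first bound is nearly linear for $k\le N^{1/8}$. The second is linear, and hence optimal, once $N\ge n\log n+k^8\log^6k$. For polynomially bounded integer data, the third is nearly linear in $nm$ as soon as $\max(n,m)\ge\min(n,m)^3$. Theorem~\ref{thm.step} treats a seller with stepwise increasing marginal costs.

\subsection{Outline of the Method}

We call the members of the cover \emph{hubs} and all other buyers and goods \emph{leaves}. Once ties are broken, all but $O(k)$ leaves trade with a single partner. The task is to find these partners while looking at each leaf only a few times. There are three obstacles.

First, many leaves may handle similar amounts of money, and we cannot afford a shortest path computation for each. We round their amounts at random, so that the errors largely cancel at the hubs.

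Second, the amounts may spread over as many scales as there are leaves. We therefore \emph{guess} the partners of a long run of leaves and test all the guesses together. A failed test exposes a wrong guess or reveals a new connection between hubs. The guesses come from one binary search per pair of hubs, so failures are few.

Third, when a leaf is a good, the money it handles is its price, which is unknown. We can then neither sort the leaves nor round their amounts. We show that one greedy pass estimates all prices within a factor of $n+m$. Then $O(\log N)$ auxiliary instances, whose leaves handle fixed amounts, reduce the relative error to $N^{-\Theta(1)}$. At that accuracy the amount of a leaf can be treated as fixed until its partner is known. From then on it is accounted for exactly at the partner.

\section{Related Works}

Vazirani's algorithm \cite{Vaz25} extends the primal-dual algorithm of Devanur, Papadimitriou, Saberi and Vazirani for linear Fisher markets \cite{DPSV08}. The algorithm of \cite{GTV26} extends that of Orlin \cite{Orl10}, which solves linear Fisher markets in $O((n+m)^4\log(n+m))$ time. For stepwise increasing marginal costs, Garg, Lock and Vazirani \cite{GLV26} gave a polynomial algorithm. Baldwin, Klemperer and Lock \cite{BKL26} gave a strongly polynomial one, by making each step a separate good that the seller can buy back. We use this device in Section~\ref{sec.step}.

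Interior point methods for convex flows give fast high-accuracy approximations \cite{CKL22,JLSZ26}. Their bounds depend on the accuracy and on the magnitudes of the data, so they do not directly give exact, strongly polynomial algorithms.

The closest work on markets with a small side concerns the transportation problem, in which all supplies and demands are fixed. For $n$ sources and $k\ll n$ sinks, Tokuyama and Nakano \cite{TN95} gave an $O(nk^2\log^2n)$ algorithm. They also gave a randomized $O(nk)$ algorithm for the case that $n>k^5\log^3k$ and the supplies are within a polynomial factor of each other. Our refinement procedure follows their idea of starting from the solution for a random sample and repairing the remaining imbalance.

We use several other known ideas. Fixing arcs that carry much flow is the basis of Orlin's scaling algorithms \cite{Orl93,Orl10}. Allowing negative flow on such arcs, and jumping to a smaller scale through a trial solution, are due to V\'egh \cite{Veg16}. Lemma~\ref{lem.trial} adapts his trial-and-error step for Fisher markets. Bounding wrong guesses by halving is standard in online learning \cite{Lit88}. Replacing a nonlinear function by a few pieces on a shrinking interval goes back at least to Hochbaum and Shanthikumar \cite{HS90}.

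\section{Preliminaries for Arctic Auctions}

\begin{definition}[Klemperer \cite{Kle18}]
An \emph{Arctic Auction} has $n$ buyers with budgets $b_i>0$, and $m$ divisible goods with one unit of each. Buyer $i$ has utility $u_{ij}\ge0$ per unit of good $j$. Every buyer values some good and every good is valued by some buyer. For prices $p_j>0$ let $\alpha_i=\max_ju_{ij}/p_j$. An \emph{equilibrium} consists of prices, allocations $x_{ij}\ge0$ and refunds $s_i\ge0$ such that:
\begin{enumerate}
\item every good is fully sold, and $\sum_jp_jx_{ij}+s_i=b_i$ for every buyer $i$;
\item $x_{ij}>0$ only if $u_{ij}/p_j=\alpha_i\ge1$, and $s_i>0$ only if $\alpha_i\le1$.
\end{enumerate}
\end{definition}

\begin{note}
All data are rational, and the positive utilities are given as a list. Time counts additions, subtractions, multiplications, divisions, comparisons and fair coin tosses. On every run, our algorithms give a correct answer, take a number of steps polynomial in the number of input entries, and use numbers of polynomial bit length.
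\end{note}

It is convenient to treat buyers and goods alike.

\begin{definition}
A \emph{price network} is a directed graph without loops, with a \emph{root} $0$ and a \emph{gain} $u_e>0$ on every arc. Each node $v\ne0$ has a \emph{demand} $D_v(x)=\sigma_vx+\kappa_v$ with $\sigma_v\ge0$. Prices $p_v>0$ with $p_0=1$ are \emph{feasible} if $p_w\ge u_ep_v$ for every arc $e=(v,w)$. The arc is \emph{tight} if equality holds. Given a flow $f$, the \emph{excess} of $v\ne0$ is
\[
\ex(v)=(\text{flow into }v)-(\text{flow out of }v)-D_v(p_v).
\]
An \emph{equilibrium} consists of feasible prices and a flow $f\ge0$ on tight arcs with all excesses zero.
\end{definition}

The flow represents money, and the gains constrain only the prices.

\begin{definition}
A \emph{market network} is an acyclic price network without parallel arcs in which every node other than the root is a buyer or a good. A \emph{buyer} has constant negative demand, no incoming arc, and an arc to the root. A \emph{good} has demand $\sigma_vx$ with $\sigma_v>0$ and is reachable from a buyer.
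\end{definition}

An Arctic Auction gives the market network with $D_i=-b_i$, $D_j(x)=x$, an arc $(i,j)$ of gain $u_{ij}$ for each positive utility, and arcs $(i,0)$ of gain $1$. In an equilibrium of this network every buyer has a tight arc, so $p_i=1/\max(1,\alpha_i)$. Hence $x_{ij}=f_{ij}/p_j$ and $s_i=f_{i0}$ form an equilibrium of the auction.

\section{Hub Networks and Their Convex Program}

\begin{definition}\label{def.hub}
A \emph{hub network} is a price network with $\nu$ nodes, $M$ arcs and a set of $k\ge2$ \emph{hubs} that includes the root. The other nodes are \emph{leaves}. We require the following.
\begin{enumerate}
\item Every arc meets a hub. Every leaf has at least one arc, and at most one arc to or from each hub.
\item Every leaf is a source or a sink. A \emph{source} has only outgoing arcs and constant negative demand. A \emph{sink} has only incoming arcs, and its demand is a positive constant or $\sigma_vx$ with $\sigma_v>0$.
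\item Every hub $h\ne0$ has an arc from the root and an arc to the root. The product of the gains on every directed cycle is less than $1$.
\end{enumerate}
Let $Z$ be the least power of two with $Z\ge4\nu$. The network is \emph{rigid} if every leaf $v$ comes with a \emph{weight} $w_v>0$ such that
\[
\bigl|\,|D_v(p_v)|-w_v\bigr|\le w_v/Z^5
\]
for all feasible prices at which $v$ has a tight arc.
\end{definition}

Consider the following convex program in the variables $q_v=\ln p_v$. For Fisher markets it is a known dual program, see \cite{CDG17}.
\begin{equation}\label{eq.cp}
\min\ \sum_{v\ne0}\bigl(\sigma_ve^{q_v}+\kappa_vq_v\bigr)\quad\text{s.t.}\quad q_w-q_v\ge\ln u_e\ \ \forall e=(v,w),\qquad q_0=0.
\end{equation}

\begin{lemma}\label{lem.exist}
Every market network and every hub network has an equilibrium.
\end{lemma}
\begin{proof}
The constraints of \eqref{eq.cp} are linear. Its KKT conditions, with multipliers $f_e$, are the equilibrium conditions. The program is feasible because no directed cycle has gain above $1$. It remains to see that the minimum is attained.

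In a market network the variables of buyers are bounded above, so every term is bounded below. On a sublevel set, the variables of buyers are therefore bounded below and those of goods are bounded above. The variables of goods are also bounded below, since goods are reachable from buyers. So sublevel sets are compact.

In a hub network the variables of hubs are bounded. Given these, it is optimal to give each source its largest feasible price and each sink its smallest. So again we minimize over a compact set.
\end{proof}

Until the end of Section~\ref{sec.time} we work with a rigid hub network.

\paragraph{Breaking ties.}
Let $\Gamma=\mathbb R_{>0}\times\mathbb Z$, with product $(x,r)(x',r')=(xx',r+r')$ and the lexicographic order. This is an ordered abelian group. We identify $x$ with $(x,0)$. Number the arcs $1,\dots,M$ and the hubs $0,\dots,k-1$. Let $h(e)$ be the largest hub met by arc $e$, and put
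\[
r_e=e\cdot(2M+1)^{h(e)},\qquad \hat u_e=(u_e,r_e).
\]
A \emph{price vector} $\pi$ assigns to every node an element $\pi_v\in\Gamma$, whose first coordinate we denote by $p_v$. We require that $p_0=1$, that $\pi_w\ge\hat u_e\pi_v$ for every arc $e=(v,w)$, and that every leaf has a tight arc. Tightness now means equality in $\Gamma$. The prices of the hubs determine those of the leaves.

A \emph{selection} is a choice of one arc at every leaf such that all chosen arcs are tight at some common price vector.

\begin{lemma}\label{lem.ties}
\begin{enumerate}
\item On an undirected cycle, the product of $\hat u_e$ over forward arcs and $\hat u_e^{-1}$ over backward arcs is never $1$. Hence the tight arcs of a price vector form a forest.
\item There are a price vector $\pi^*$ and a flow $f^*\ge0$ on its tight arcs with all excesses zero.
\item There are at most $(2M^2)^k$ selections.
\end{enumerate}
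\end{lemma}
\begin{proof}
\textbf{Statement 1.} Let $h$ be the largest hub on the cycle. Its two arcs contribute a nonzero multiple of $(2M+1)^h$ to the second coordinate. The other arcs contribute at most $\sum_{h'<h}2M(2M+1)^{h'}<(2M+1)^h$ in absolute value.

\textbf{Statement 2.} Take equilibrium prices $p^*$ from Lemma~\ref{lem.exist}. The arcs tight at $p^*$ contain no directed cycle, so the equilibrium flows at $p^*$ form a polytope. Let $f^*$ maximize $\sum r_ef_e$ over it. Give each of these arcs the length $r_e$, and add its reverse with length $-r_e$ if $f^*_e>0$. By optimality there is no cycle of positive length. Let $y_v$ be the greatest length of a walk ending at $v$, possibly empty. Then $\pi^*_v=(p^*_v,y_v)$ is as required.

\textbf{Statement 3.} Take a price vector and a component of its tight forest that misses the root. The component contains a hub, so some arc leaves it. Multiply its prices by a common factor until a leaving arc becomes tight. No tight arc is lost. By repeating this, we see that every selection lies in a tight spanning tree.

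In such a tree the degrees of the leaves of the network satisfy $\sum_v(\deg v-1)\le k-1$. So the tree contains at most $2^k$ selections. Deleting the network leaves of degree one gives a tree with fewer than $2k$ arcs. It determines all price ratios between hubs, and hence all tight arcs. So there are at most $M^{2k}$ tight spanning trees.
\end{proof}

We fix $\pi^*$ and $f^*$ for the analysis. Let $F\subseteq\supp f^*$. A pair $(\pi,f)$ is an \emph{$F$-state} if all arcs of $F\cup\supp f$ are tight at $\pi$ and $f_e\ge0$ for all $e\notin F$. Its \emph{error} is $\sum_{v\ne0}|\ex(v)|$.

\begin{lemma}[Proximity]\label{lem.prox}
In an $F$-state, $|f_e-f^*_e|$ is at most the error, for every arc $e$.
\end{lemma}
\begin{proof}
Regard $f-f^*$ as a nonnegative flow $g$, by reversing the arcs on which it is negative. Let $\rho_v=\pi^*_v/\pi_v$, and let $e=(v,w)$. If $f_e>f^*_e$, then $e$ is tight at $\pi$, so $\rho_v\le\rho_w$. If $f_e<f^*_e$, then $f^*_e>0$, so $e$ is tight at $\pi^*$ and $\rho_w\le\rho_v$. Thus $\rho$ never decreases along $g$. A directed cycle of $g$ would have constant $\rho$ and hence be tight at $\pi$, contrary to Lemma~\ref{lem.ties}. So $g$ decomposes into paths from nodes with net outflow to nodes with net inflow.

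The net inflow of $g$ at $v\ne0$ is $\ex(v)+D_v(p_v)-D_v(p^*_v)$. If $p^*_v\le p_v$, the net outflow is therefore at most $|\ex(v)|$. If $p^*_v\ge p_v$, the net inflow is at most $|\ex(v)|$. The ratio $p^*_v/p_v$ never decreases along a path and equals $1$ at the root. So every path starts at a non-root node of the first kind or ends at a non-root node of the second kind. The total value of the paths is thus at most the error.
\end{proof}

\section{An Efficient Algorithm for Rigid Hub Networks}

Number the leaves $1,\dots,\ell$ so that $w_1\ge\dots\ge w_\ell$. Put $W_c=2\sum_{v\ge c}w_v$, with $W_{\ell+1}=0$. By rigidity, at every price vector and for $c\le\ell$,
\begin{equation}\label{eq.W}
\sum_{v\ge c}|D_v(p_v)|\le W_c\le Zw_c/2.
\end{equation}
The algorithm maintains a growing set $F$ of \emph{revealed} arcs.

\textbf{Invariant:} $F\subseteq\supp f^*$, and the leaves met by $F$ are $1,\dots,a$ for some $a$.

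These leaves are called \emph{settled}. Each has one designated arc in $F$, its \emph{home}. Since $F$ is a forest on $k+a$ nodes, fewer than $k$ revealed arcs are not homes.

\subsection{Links and Trial Solutions}

Let $A$ be a set of arcs. A \emph{link} of $A$ from a hub $h$ to another hub $h'$ is a path consisting of one arc, or of two arcs through a leaf, in which any arc traversed backward belongs to $A$. A link has at most one backward arc. Its gain $\gamma$ is the product of $\hat u_e$ over its forward arcs and $\hat u_e^{-1}$ over its backward arcs.

An arc at a source is tight exactly when it gives the lowest upper bound on the price of that source. An arc at a sink is tight exactly when it gives the highest lower bound. This yields the following.

\textbf{Property 1:} Hub prices with $p_0=1$ define a price vector at which $A$ is tight if and only if $\pi_{h'}\ge\gamma\pi_h$ for every link of $A$.

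A link is \emph{tight} if equality holds, and then all its arcs are tight.

We will use sets $A$ obtained from $F$ by adding one designated arc at each of some further leaves. The \emph{summary} of $A$ consists of:
\begin{itemize}
\item a link of largest gain for each ordered pair of hubs that has a link;
\item for each hub $h$, the total demand of $h$ and of the leaves whose designated arc meets $h$, as an affine function of $p_h$;
\item the fewer than $k$ undesignated arcs of $A$.
\end{itemize}
Adding a leaf updates the summary in time proportional to its degree. We do not store the flow on a designated arc. It is defined to be the value that makes the excess of its leaf zero.

Consider the components of the graph formed by the hubs and the arcs of $A$. Let $\eps(A)$ be the least $\tau\ge0$ for which some price vector makes $A$ tight and satisfies $|\sum_{v\in C}D_v(p_v)|\le\tau$ for every component $C$ that misses the root. Let $\eps(A)=\infty$ if $A$ cannot be made tight.

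\begin{lemma}\label{lem.trial}
Given the summary, $\eps(A)$ can be computed in $O(k^3)$ time. If it is finite, we also obtain a \emph{trial solution}. This is a price vector at which $A$ is tight, together with a flow on $A$ of unrestricted sign, such that leaves met by $A$ have excess zero and $|\ex(h)|\le\eps(A)$ for all hubs $h\ne0$.
\end{lemma}
\begin{proof}
Run the Floyd--Warshall algorithm on the links. Stop with $\eps(A)=\infty$ as soon as a cycle of gain above $1$ appears. Otherwise we obtain the largest gain $\gamma_{hh'}$ of a path of links from $h$ to $h'$, with $\gamma_{hh}=1$. Such a path always exists through the root. Let $g_{hh'}$ be the first coordinate of $\gamma_{hh'}$.

Choose a representative hub $h$ in each component $C$ that misses the root. When $A$ is tight, $p_{h'}=g_{hh'}p_h$ for all hubs $h'\in C$. So the total demand of $C$ is $\sigma_Cp_h+\kappa_C$, where $\sigma_C\ge0$ and $\kappa_C$ can be computed from the summary. If $\sigma_C=0$, the condition on $C$ is $\tau\ge|\kappa_C|$. Otherwise it reads
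\[
\mathrm{lo}_h:=\frac{-\tau-\kappa_C}{\sigma_C}\ \le\ p_h\ \le\ \frac{\tau-\kappa_C}{\sigma_C}=:\mathrm{hi}_h .
\]
Let $J$ consist of the representatives with $\sigma_C>0$ and the root, with $\mathrm{lo}_0=\mathrm{hi}_0=1$. For these bounds to be satisfiable it is necessary that
\[
g_{hh'}\,\mathrm{lo}_h\le\mathrm{hi}_{h'}\qquad\text{for all }h,h'\in J.
\]
This is also sufficient. The case $h=0$ shows that every $\mathrm{hi}_{h'}$ is positive. The prices $\pi_h=\min_{h'\in J}\mathrm{hi}_{h'}/\gamma_{hh'}$ then satisfy all link inequalities and all the bounds. So $\eps(A)$ is the least solution of $O(k^2)$ linear inequalities in $\tau$, all of which hold for large $\tau$.

Since $A$ is tight, it is a forest. There is a unique flow on it that gives excess zero to all nodes of each component other than the representative or the root. The excess of a representative is then minus the total demand of its component. The flows on the undesignated arcs follow from the summary.
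\end{proof}

\subsection{Guessing the Homes}\label{sec.guess}

Let leaf $v$ be adjacent to hubs $h<h'$. Its \emph{threshold} $t_v\in\Gamma$ for this pair is the value of $\pi_h/\pi_{h'}$ at which its two arcs impose the same bound on $\pi_v$. One of the two arcs, the \emph{low} arc, can be tight only if $\pi_h/\pi_{h'}\le t_v$. The other, the \emph{high} arc, can be tight only if $\pi_h/\pi_{h'}\ge t_v$. By Lemma~\ref{lem.ties}, different leaves have different thresholds for the same pair.

At the start we sample each leaf independently with probability $2^{-\lceil\log_2k\rceil}$. For every pair of hubs we list the thresholds of the sampled leaves adjacent to both. The \emph{pivot} $y$ of the pair is a median of its current list. If the list becomes empty, the pivot keeps its last value. If the list is empty from the start, the pivot is $1$.

In a \emph{match} between two arcs of $v$, the low arc wins if $y\le t_v$ and the high arc wins otherwise. To compute the \emph{guess} for $v$, go through its arcs in a fixed order, each time matching the next arc against the current winner. The guess is the final winner. This takes $O(\deg v)$ time.

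A \emph{mistake} is a leaf whose home turns out to differ from its guess. Its home has then lost a match, say for the pair $h<h'$. Put $y^*=\pi^*_h/\pi^*_{h'}$. Since the home is tight at $\pi^*$, there are two cases, and we \emph{correct} the list of the pair accordingly.
\begin{itemize}
\item The home is the low arc. Then $y^*\le t_v<y$. Delete all entries $\ge y$.
\item The home is the high arc. Then $y\le t_v\le y^*$. Delete all entries $\le y$.
\end{itemize}

\subsection{Refining a State}\label{sec.refine}

An $F$-state is \emph{$\Delta$-integral} if the settled leaves have excess zero and the flow on every unrevealed arc is a multiple of $\Delta$. Let
\[
\Psi=\sum_{\text{hubs }h\ne0}\max\bigl(0,\lceil|\ex(h)|/\Delta\rceil-1\bigr).
\]

\begin{lemma}[Augmentation]\label{lem.aug}
A $\Delta$-integral state with $\Psi>0$ can be turned into one with smaller $\Psi$ in $O(k^2\log M)$ amortized time. The total flow at each unsettled leaf does not change.
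\end{lemma}
\begin{proof}
Use the links of $A=F\cup\supp f$. Recall that the flows on homes adjust to keep settled leaves balanced. So, while the stored flows are fixed, $\ex(h)$ is a nonincreasing affine function of $p_h$ alone.

Suppose $\ex(h)>\Delta$. Let $S$ be the set of hubs reachable from $h$ by tight links. While $S$ contains neither the root nor a hub of nonpositive excess, do the following. Multiply the prices in $S$ by the least of these factors in $\Gamma$: those that make a link leaving $S$ tight, and the real factors that bring the excess of a hub in $S$ to zero. Then update $S$. A link to the root always leaves $S$, so there are at most $k$ such steps. By Property~1, $A$ stays tight. Every hub whose price rose still has nonnegative excess.

Let $h'\in S$ be the root or a hub of nonpositive excess. If $h'\ne h$, send $\Delta$ from $h$ to $h'$ along a simple path of tight links, adding it on forward arcs and subtracting it on backward arcs. No arc is traversed backward twice, so unrevealed arcs stay nonnegative. Only the excesses of $h$ and $h'$ are affected by this flow. In all, the term of $h$ in $\Psi$ has dropped by at least one, and no other term has risen.

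The case $\ex(h)<-\Delta$ is symmetric. Lower the prices of the hubs that can reach $h$ by tight links, until this set contains the root or a hub of nonnegative excess. Then send $\Delta$ from there to $h$.

The price steps take $O(k^2)$ time in all, as in Dijkstra's algorithm, given a best link for each pair of hubs. The best links of $F$ are in its summary. We keep the other links in one Fibonacci heap per ordered pair of hubs, with constant-time insertion and logarithmic amortized deletion. At most $2k$ arcs enter or leave $A$, and each is the backward arc of at most $k$ links.
\end{proof}

The procedure \textsc{Refine}$(\tau)$ starts from an $F$-state with flow only on $F$ and with the settled leaves balanced. Put
\[
L=6\log_2Z,\qquad\Delta_t=Z^2\tau/2^t\quad(0\le t\le L),\qquad\text{so that }\Delta_L=\tau/Z^4 .
\]
The \emph{window} is the set of unsettled leaves with $w_v\ge\Delta_L$. Lighter unsettled leaves are ignored.

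For $v$ in the window, let $w^L_v$ be $w_v$ rounded down to a multiple of $\Delta_L$. For $t=L,\dots,1$, let $w^{t-1}_v=w^t_v$ if this is a multiple of $\Delta_{t-1}$. Otherwise let $w^{t-1}_v=w^t_v\pm\Delta_t$, with the sign chosen by a fair coin.

Now run \emph{phases} $t=0,\dots,L$. Phase $t$ first changes the total flow at each window leaf $v$ to $w^t_v$. The change is made on one arc of positive flow if $v$ has one, and otherwise on one tight arc. A decrease is by $\Delta_t$, and an arc of positive flow carries at least $2\Delta_t$ at that point. So the state is $\Delta_t$-integral. The phase then applies Lemma~\ref{lem.aug} with $\Delta=\Delta_t$ until $\Psi=0$.

\subsection{Description of Algorithm \ref{alg.one}}

\begin{alg}\label{alg.one}\textbf{Algorithm for rigid hub networks}

\textbf{Initialization.} Sort the leaves, build the lists of Section~\ref{sec.guess}, and set $F=\emptyset$.

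\textbf{New epoch.} Let $a$ be the number of settled leaves. For $c\ge a$, let $A_c$ consist of $F$ and the guesses for leaves $a+1,\dots,c$. Say that $c$ \emph{passes} if $c=a$ or $\eps(A_c)\le W_c$.
\begin{enumerate}
\item Find a $c$ that passes, such that $c=\ell$ or $c+1$ does not pass.
\item Let $\tau=\max(\eps(A_c),W_{c+1})$ and $\eta=\tau/Z^3$. Take the trial solution of $A_c$. If $\tau=0$, output it and halt.
\item Settle each leaf $v$ with $a<v\le c$ and $w_v>Z\tau$, with its guess as its home. Remove the flow from the other guessed arcs.
\item Run \textsc{Refine}$(\tau)$.
\item Settle each unsettled leaf with $w_v\ge Z\eta$, choosing as its home an arc with flow above $\eta$. Then reveal every arc with flow above $\eta$ that meets no unsettled leaf.
\item If some leaf settled in this epoch is a mistake, perform one correction for one such leaf. Start a new epoch.
\end{enumerate}
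\end{alg}

\begin{lemma}\label{lem.correct}
The algorithm maintains the Invariant, and its output is an equilibrium. In each epoch with $\tau>0$ the following hold.
\begin{enumerate}
\item After Step 3, all unsettled leaves have weight at most $Z\tau$, and the absolute excesses of the hubs sum to at most $\Delta_0$.
\item After Step 5, $f^*_e\le2\eta$ for every unrevealed arc $e$ that meets no unsettled leaf.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $A_a=F$ is tight at $\pi^*$, so $\tau$ is finite. In the trial solution the guess for $v$ carries $|D_v(p_v)|\in[w_v/2,2w_v]$. So the trial solution is an $F$-state, and by \eqref{eq.W} its error is at most $(k-1)\tau+W_{c+1}\le k\tau$. If $\tau=0$, Lemma~\ref{lem.prox} gives $f=f^*\ge0$, so $(p,f)$ is an equilibrium.

Let $\tau>0$. An arc revealed in Step 3 carries more than $Z\tau/2>k\tau$, so it lies in $\supp f^*$ by Lemma~\ref{lem.prox}. Leaves beyond $c$ have weight at most $W_{c+1}\le\tau$. After the removal, the absolute excesses of the hubs sum to at most $k\tau+2(\nu-k)Z\tau\le\Delta_0$. This proves Statement 1.

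After Step 4, hubs have absolute excess at most $\Delta_L$ and settled leaves have excess zero. An unsettled leaf has absolute excess at most $\Delta_L+w_v/Z^5\le2\Delta_L$, by rigidity. So the error is at most $2\nu\Delta_L\le\eta$. A leaf with $w_v\ge Z\eta$ carries at least $Z\eta$ on at most $k$ arcs, so Step 5 finds a home for it. Lemma~\ref{lem.prox} now shows that all arcs revealed in Step 5 lie in $\supp f^*$, and it gives Statement 2. Leaves are settled in order of weight, so the Invariant holds.
\end{proof}

\section{Proof of Running Time}\label{sec.time}

We bound the cost of one refinement first, and then the number of epochs.

\begin{lemma}[Bounding a refinement]\label{lem.refine}
If the window has $\omega$ leaves with $M'$ arcs in total, Step 4 takes expected time
\[
O\bigl(M'+\omega\log\nu+k^3\log^2M+k^{5/2}\sqrt\omega\,\log^{5/2}M\bigr).
\]
\end{lemma}
\begin{proof}
Since $w_v/\Delta_L\le Z^5$, the binary digits of $w^L_v/\Delta_L$ and all the $w^t_v$ can be computed in $O(\log\nu)$ time per leaf. Once $w^t_v$ is positive, it stays positive in later phases. So only once per leaf do we search for a tight arc and insert its links, at cost $O(\deg v)$. Every other change at the start of a phase takes constant time and does not alter $\supp f$.

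It remains to bound $\Psi$ when the augmentations of a phase begin. For phase $0$ its expectation is $O(1)$, by Lemma~\ref{lem.correct} and because $\mathbb E\sum_vw^0_v\le\nu Z\tau\le\Delta_0$.

Let $t\ge1$ and $z_v=(w^t_v-w^{t-1}_v)/\Delta_t$. The previous phase ended with $|\ex(h)|\le2\Delta_t$ for all $h$. The arcs on which the changes $z_v\Delta_t$ are made are all tight, so they are part of a selection. Write the absolute change in the excess of each hub as a sign times the change. This gives $\Psi\le2k+Y$, where $Y$ is the maximum of a fixed family of sums $\sum_v\pm z_v$. The family has one sum for each selection and each choice of signs for the hubs. By Lemma~\ref{lem.ties} its size is at most $(2M)^{2k}$. Note that $Y$ does not depend on the prices reached by the algorithm.

Given $w^t$, the $z_v$ are independent, and each is either zero or a uniform sign. The expected maximum of $T$ signed sums of at most $\omega$ independent uniform signs is at most $\sqrt{2\omega\ln T}$ \cite[Section 2.5]{BLM13}. Hence $\mathbb E\Psi=O(k+\sqrt{\omega k\log M})$. There are $O(\log\nu)$ phases, and each augmentation costs $O(k^2\log M)$.
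\end{proof}

\begin{lemma}[Progress in an epoch]\label{lem.progress}
In an epoch with $\tau>0$ the following hold.
\begin{enumerate}
\item All leaves up to $c$ are settled at its end.
\item The value of $\tau$ in the next epoch is at most $\tau/Z$.
\item The epoch finds a mistake, or it reveals a new arc that is not a home.
\end{enumerate}
\end{lemma}
\begin{proof}
If $c>a$, then $\tau\le W_c$. So \eqref{eq.W} gives $w_c\ge\tau/Z\ge Z\eta$, which proves Statement 1.

Let $a'$ be the number of settled leaves at the end of the epoch. For $d\le a'$, let $F_d$ be the set of arcs revealed by then that meet no leaf beyond $d$. We claim that
\begin{equation}\label{eq.key}
\eps(F_d)\le W_{d+1}+2k\eta .
\end{equation}
Indeed, $F_d$ is tight at $\pi^*$. At $\pi^*$, the total demand of a component that misses the root equals the net flow of $f^*$ into it. The arcs at leaves beyond $d$ carry at most $W_{d+1}$ in total. The remaining arcs of $\supp f^*$ form a forest on $k+d$ nodes that contains $d$ homes. So fewer than $k$ of them lie outside $F_d$, and each of these carries at most $2\eta$ by Lemma~\ref{lem.correct}. This proves \eqref{eq.key}.

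If the next epoch chooses an index above $a'$, its $\tau$ is at most $W_{a'+1}$. Otherwise its $\tau$ is at most $W_{a'+1}+2k\eta$, by \eqref{eq.key}. All unsettled leaves have weight below $Z\eta$. So both bounds are at most $2\nu Z\eta\le\tau/Z$, which proves Statement 2.

Suppose Statement 3 fails. Then $F_d=A_d$ for $a\le d\le a'$. Taking $d=c$ in \eqref{eq.key} gives $\tau\le W_{c+1}+2k\eta$, so $W_{c+1}\ge\tau/2$. Hence $c<\ell$, and $w_{c+1}\ge\tau/Z\ge Z\eta$ by \eqref{eq.W}. So leaf $c+1$ is settled too. Taking $d=c+1$ gives
\[
\eps(A_{c+1})\le W_{c+2}+2k\eta\le W_{c+2}+2w_{c+1}=W_{c+1}.
\]
Thus $c+1$ passes, contrary to Step 1.
\end{proof}

\begin{lemma}[Bounding mistakes]\label{lem.mistakes}
The number of epochs with a mistake is at most a random variable $X$ that depends only on the initial sample and satisfies $\mathbb EX=O(k^2(k+\log\nu))$.
\end{lemma}
\begin{proof}
Fix a pair of hubs. A correction at least halves its list, so at most $1+\log_2\nu$ corrections occur while the list is nonempty. Entries deleted from the top of the list exceed $y^*$, and entries deleted from the bottom are at most $y^*$.

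Suppose the list is emptied by deleting the entries $\ge y$. Then $y>y^*$, and every sampled threshold below $y$ was earlier deleted from the bottom. So no sampled threshold lies strictly between $y$ and $y^*$. The same holds if the list is emptied from the other side, or was empty from the start.

A later correction for this pair is caused by a leaf $v$ with $t_v$ in the closed interval between $y$ and $y^*$. So no sampled threshold lies strictly between $t_v$ and $y^*$. Call a leaf with this property \emph{exposed}. Each leaf causes at most one correction, since it is settled only once.

The value $y^*$ does not depend on the sample. So the leaf with the $i$-th threshold above $y^*$ is exposed with probability at most $(1-1/(2k))^{i-1}$, and likewise below $y^*$. At most one threshold equals $y^*$. The expected number of exposed leaves is therefore at most $4k+1$. Now sum over all pairs.
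\end{proof}

\begin{theorem}[Running time]\label{thm.rigid}
Let $R$ be the ratio of the largest to the smallest leaf weight ($R=1$ if there are no leaves), and let $P=\min\{\nu,\ k^3\log M,\ 1+\log R\}$. Algorithm~\ref{alg.one} is strongly polynomial, and it finds an equilibrium of a rigid hub network in expected time
\[
O\bigl(M+\nu\log\nu+k^3(P+k)\log^2M+k^{5/2}\sqrt{\nu P}\,\log^{5/2}M\bigr).
\]
In particular, the expected time is $O(M+\nu\log\nu+(k^4\sqrt\nu+k^6)\log^3M)$.
\end{theorem}
\begin{proof}
\textbf{Number of epochs.} A leaf $v$ is in the window only if $w_v/Z\le\tau\le Z^4w_v$. By Lemma~\ref{lem.progress}, it is in at most six windows, and the number $Q$ of epochs with a nonempty window is at most $6+\log_ZR$. Fewer than $k$ epochs reveal an arc that is not a home. So there are at most $\min(X,\nu)+k$ epochs, and $\mathbb EQ=O(P)$. A mistake is always a window leaf, so the number of epochs is also at most $Q+k$.

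\textbf{The lists.} Their expected total length is at most $\sum_v(\deg v)^2/k\le M$. With linear-time selection, all pivots and corrections together take expected time $O(M+k^2)$.

\textbf{Step 1.} Scan the unsettled leaves in order, in blocks with between $k^3$ and $2k^3$ arcs. The last block may be smaller. After each block, update the summary and test whether its last index passes. In the first block where the test fails, bisect between a passing and a failing index. This takes $O(\log k)$ tests, each recomputed in $O(k^3)$ time from the summary saved before the block. No monotonicity of passing is needed. The leaves of the earlier blocks are settled in this epoch, unless the algorithm halts. So Steps 1 and 2 cost $O(M)$ overall, plus $O(k^3\log k)$ per epoch.

\textbf{Steps 3 to 6.} Steps 3, 5 and 6 inspect only newly settled leaves and arcs that were given flow in Step 4. Their cost is $O(M)$ overall, plus that of Step 4. The windows have at most $6\nu$ leaves and $6M$ arcs in total. By Cauchy--Schwarz, the square roots of their sizes sum to at most $\sqrt{6\nu Q}$. Each refinement uses fresh coins, so Lemma~\ref{lem.refine} applies to it conditionally on the past. Summing over the epochs and using $\mathbb E\sqrt Q\le\sqrt{\mathbb EQ}$ gives the bound.

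\textbf{Sizes of numbers.} On every run there are $O(\nu)$ epochs, and each phase has $O(\nu)$ augmentations. The trial solution and $\tau$ are computed afresh from the input and the set $A_c$, by the formulas of Lemma~\ref{lem.trial}. So they have polynomial length. The stored flows then change only by multiples of $\Delta_L$.

After each price step of an augmentation, every changed price is tied by a path of tight links to a hub of one of two kinds. Either that hub has kept its price during the augmentation, or its $p_h$ is the zero of its excess function. The coefficients of this function depend only on the input and the stored flows. A step of the latter kind leaves second coordinates unchanged. So each augmentation adds at most a fixed polynomial number of bits to the prices.
\end{proof}

\section{From the Arctic Auction to Rigid Networks}

We now remove the assumption of rigidity. Let $(p^*,f^*)$ be an equilibrium of a market network.

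\subsection{A Greedy Estimate of the Prices}

We state the first step in a form that also serves Section~\ref{sec.step}. Suppose the equilibrium price of good $j$ is $\phi_j(y)$, where $y$ is the money that buyers spend on it. Suppose $\phi_j\ge0$ is nondecreasing, is positive for $y>0$, and satisfies $\phi_j(\lambda y)\le\lambda\phi_j(y)$ for $\lambda\ge1$. In the Arctic Auction, $\phi_j(y)=y$.

Start with $\tilde p_j=\phi_j(0)$. Process the buyers in order of nonincreasing budget. For buyer $i$, set
\[
\tilde p_i=\min\Bigl\{1,\ \min_{j:\,u_{ij}>0}\frac{\max(\tilde p_j,\phi_j(b_i))}{u_{ij}}\Bigr\},
\]
and then replace $\tilde p_j$ by $\max(\tilde p_j,u_{ij}\tilde p_i)$ for each good $j$ that she values.

\begin{lemma}\label{lem.greedy}
At the end, $\tilde p_v/m\le p^*_v\le n\tilde p_v$ for every buyer or good $v$.
\end{lemma}
\begin{proof}
The final values are positive and satisfy $\tilde p_j\ge u_{ij}\tilde p_i$. Buyer $i$ can raise $\tilde p_j$ only to a value of at most $\phi_j(b_i)$. So once $\tilde p_j\ge\phi_j(b_i)$, no buyer after $i$ changes it. This gives two facts.
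\begin{enumerate}
\item[(a)] If $\tilde p_i<1$, some good $j$ has $\tilde p_j=u_{ij}\tilde p_i\ge\phi_j(b_i)$.
\item[(b)] If $\tilde p_j>\phi_j(0)$, some buyer $i$ has $\tilde p_j=u_{ij}\tilde p_i\le\phi_j(b_i)$.
\end{enumerate}
Let $\rho_v=p^*_v/\tilde p_v$. For a pair as in (a) or (b) we have $\rho_i\le\rho_j$. If $i$ pays for $j$ in equilibrium, then $\rho_j\le\rho_i$.

Suppose the maximum of $\rho$ exceeds $n$, and let $S$ be the set where it is attained. A good in $S$ has $p^*_j>\phi_j(0)$. So it receives money from buyers, and all of them lie in $S$. Hence $S$ contains a buyer. Let $i$ be one with the largest budget. Then $\tilde p_i<p^*_i\le1$, and the good $j$ given by (a) lies in $S$. It receives at most $nb_i$, so $p^*_j\le n\phi_j(b_i)\le n\tilde p_j$. This is a contradiction.

Suppose the minimum of $\rho$ is below $1/m$, and let $S$ be the set where it is attained. A good in $S$ has $\tilde p_j>p^*_j\ge\phi_j(0)$, and the buyer given by (b) lies in $S$. Let $i$ be a buyer in $S$ with the largest budget. Since $p^*_i<1$, she spends her whole budget, on goods in $S$. One of these goods, $j$, receives at least $b_i/m$. By (b) and the choice of $i$, we get $\tilde p_j\le\phi_j(b_i)\le m\phi_j(b_i/m)\le mp^*_j$. This is again a contradiction.
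\end{proof}

\subsection{Sharpening the Estimate}

Call a set $H$ of $k\ge2$ nodes of a market network \emph{admissible} if it contains the root, meets every arc, and contains every good that has an outgoing arc. For $\lambda>1$, a \emph{$\lambda$-estimate} consists of numbers $\tilde p_h\in[p^*_h/\lambda,\lambda p^*_h]$ for $h\in H$, with $\tilde p_0=1$.

Given a $\lambda$-estimate, form the \emph{boxed network}. For each $h\in H\setminus\{0\}$, add an arc $(0,h)$ of gain $\tilde p_h/\lambda^2$ and an arc $(h,0)$ of gain $1/(\lambda^2\tilde p_h)$. The new arcs are strictly slack at $p^*$, and every directed cycle uses one of them. So the boxed network is a hub network with hubs $H$, and $(p^*,f^*)$ is an equilibrium of it.

For a good $v\notin H$, let $\tilde p_v=\max_{e=(h,v)}u_e\tilde p_h$. Whenever prices are feasible in the boxed network and $v$ has a tight arc,
\begin{equation}\label{eq.box}
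\tilde p_v/\lambda^2\le p_v\le\lambda^2\tilde p_v .
\end{equation}

\begin{lemma}\label{lem.stable}
Let $\mu\ge1$, and replace the slope $\sigma_v$ of each good in the boxed network by some $\sigma'_v\in[\sigma_v/\mu,\sigma_v]$. Then every equilibrium $(p',f')$ of the resulting network satisfies $p^*\le p'\le\mu p^*$.
\end{lemma}
\begin{proof}
Write $D'_v$ for the new demands and put $\rho_v=p'_v/p^*_v$. Then $\rho$ does not increase along arcs used by $f'$, and does not decrease along arcs used by $f^*$.

Suppose the maximum of $\rho$ exceeds $\mu$, and let $S$ be the set where it is attained. The root is not in $S$. No flow of $f'$ enters $S$ and no flow of $f^*$ leaves it, so
\[
\sum_{v\in S}D'_v(p'_v)\le0\le\sum_{v\in S}D_v(p^*_v).
\]
The second inequality shows that $S$ contains a good. But $D'_v(p'_v)>D_v(p^*_v)$ for goods in $S$, with equality for buyers. This is a contradiction.

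If the minimum of $\rho$ is below $1$, let $S$ be the set where it is attained. Both displayed inequalities are then reversed, and the first shows that $S$ contains a good. For goods in $S$ we have $D'_v(p'_v)<D_v(p^*_v)$, again a contradiction.
\end{proof}

\begin{lemma}\label{lem.round}
Let $\mu>1$, and let $T$ be an integer with $\mu^T\ge\lambda^4$. Suppose we have a $\lambda$-estimate for a market network with $\nu$ nodes and $M$ arcs. Then prices $p'$ with $p^*\le p'\le\mu p^*$ can be found by solving one rigid hub network with $k$ hubs, $O(T\nu)$ nodes and $O(TM)$ arcs.
\end{lemma}
\begin{proof}
Take the boxed network. For a good $v\notin H$, let $x_t=\mu^t\tilde p_v/\lambda^2$ for $0\le t\le T$. Replace $v$ by sinks $v_0,\dots,v_T$, each with a copy of every arc of $v$. Give $v_0$ the constant demand $\sigma_vx_0$. For $t\ge1$, give $v_t$ the constant demand $\sigma_v(x_t-x_{t-1})$ and an extra arc from the root, of gain $x_t$. If this creates two parallel arcs, omit one of smaller or equal gain and regard it as carrying no flow. All leaves now have constant demands, so this hub network is rigid. Compute an equilibrium $(p',f')$ of it.

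Let $p'_v$ be the price of $v_0$. It lies in $[x_0,x_T]$ by \eqref{eq.box}, and the price of $v_t$ is $\max(p'_v,x_t)$. If $t=0$ or $x_t<p'_v$, all the demand of $v_t$ arrives on copies of arcs of $v$. If $x_t>p'_v$, none of it does. Now add up the flows on the copies of each arc of $v$. The result uses only arcs tight at $p'$, and it brings to $v$ an amount between $\sigma_vp'_v/\mu$ and $\sigma_vp'_v$. Dropping the extra arcs affects only the root. So we have an equilibrium of the boxed network for some slopes $\sigma'_v\in[\sigma_v/\mu,\sigma_v]$, and Lemma~\ref{lem.stable} applies.
\end{proof}

\begin{theorem}\label{thm.market}
Suppose we are given a market network with $\nu$ nodes and $M$ arcs, an admissible set of size $k$, and a $\nu$-estimate. A strongly polynomial Las Vegas algorithm finds an equilibrium in expected time $O(M\log M+\nu\log^2M+k^8\log^6k)$.
\end{theorem}
\begin{proof}
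Put $\lambda_0=\nu$ and $\lambda_r=1+2^{1-r}$ for $r\ge1$. In round $r=0,1,\dots$, apply Lemma~\ref{lem.round} with $\lambda=\lambda_r$ and $\mu=\lambda_{r+1}$. Round $0$ needs $T=O(\log\nu)$. In later rounds $\mu^2\ge\lambda$, so $T=8$ suffices. Any numbers in the intervals $[p'_h/\mu,p'_h]$, for $h\ne0$, form a $\mu$-estimate. We choose each to be the initial estimate times a dyadic rational with $O(\log\nu)$ bits, found by bisection. So bit lengths do not grow from round to round.

After $O(\log\nu)$ rounds, $\lambda^2\le1+Z^{-5}$. By \eqref{eq.box}, the boxed network itself is then rigid, with weights $\sigma_v\tilde p_v$ for goods and $|D_v|$ for buyers. Solve it by Theorem~\ref{thm.rigid}. By Lemma~\ref{lem.stable} with $\mu=1$, the prices found are $p^*$. So the added arcs carry no flow, and we have an equilibrium of the market network.

The total expected time is $O(M\log M+\nu\log^2M+(k^4\sqrt\nu+k^6)\log^4M)$. We have $k^4\sqrt\nu\log^4M\le\nu\log^2M+k^8\log^6M$. Finally,
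\begin{equation}\label{eq.logs}
k^8\log^6M=O(M+k^8\log^6k),
\end{equation}
as one sees by treating $M\le k^{16}$ and $M>k^{16}$ separately.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
The market network of the auction has $n+m+1$ nodes and $O(N)$ arcs. The endpoints of a maximal matching in the graph of positive utilities form a cover of size at most $2k$, found in $O(N)$ time. Together with the root they form an admissible set. Lemma~\ref{lem.greedy} gives the initial estimate in $O(N+n\log n)$ time. So Theorem~\ref{thm.market} proves the first bound.

For the second bound, take the root and all goods as hubs. All leaves are buyers, so the first boxed network is already rigid. By Lemma~\ref{lem.stable}, one application of Theorem~\ref{thm.rigid} solves the auction. Now use $k^4\sqrt\nu\log^3M\le\nu+k^8\log^6M$ and \eqref{eq.logs}.

For the third bound, note that a buyer with $p^*_i<1$ spends at least $1/m$ on some good. So $p^*_i\ge1/(mU)$ for all buyers, and $1/(mU)\le p^*_j\le U$ for all goods. Every hub network solved in Theorem~\ref{thm.market} therefore has $R\le(NU)^{O(1)}$. Apply Theorem~\ref{thm.rigid} to each with $P=O(\log(NU))$, and sum.
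\end{proof}

\begin{remark}
Theorem~\ref{thm.main} also holds for linear Fisher markets. Scale the utilities so that every positive one exceeds the total budget. No price exceeds the total budget, so $\alpha_i>1$ for all $i$ and nothing is refunded.
\end{remark}

\begin{remark}
Linear time is necessary. If all utilities are $1$ and all budgets are $m+1$, all equilibrium prices are $1$. If any single utility is changed to $2$, these prices no longer clear the market. So an algorithm that never errs must read every utility.
\end{remark}

\section{Arctic Auction with Stepwise Increasing Marginal Costs}\label{sec.step}

\begin{definition}[\cite{Vaz25,BKL26}]
In this model good $j$ is supplied in $K_j$ \emph{steps}, with lengths $l_{jt}>0$ and marginal costs $0\le d_{j1}<\dots<d_{jK_j}$. The equilibrium conditions for buyers are unchanged. The seller sells all of each step with $d_{jt}<p_j$, none of a step with $d_{jt}>p_j$, and any part of a step with $d_{jt}=p_j$.
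\end{definition}

\begin{theorem}\label{thm.step}
Suppose we are given a cover $C$ of size at most $k$, where $k\ge2$. Let $n_j$ be the number of buyers who value good $j$, and let
\[
N'=N+\sum_{j\in C}K_j+\sum_{j\notin C}n_jK_j ,
\]
where the sums run over goods. A strongly polynomial Las Vegas algorithm finds an exact equilibrium in expected time $O(N'\log^2N'+k^8\log^6k)$. With $K$ steps in total, $N'=N+K$ if $C$ is the set of goods, and $N'\le2nK$ if $C$ is the set of buyers.
\end{theorem}
\begin{proof}
Keep the buyers and their arcs to the root. For each step create a node $j_t$ with demand $l_{jt}x$, and an arc $(0,j_t)$ of gain $d_{jt}$ if $d_{jt}>0$. Flow on this arc is the worth of the part that the seller keeps. For each positive utility add an arc $(i,j_1)$ of gain $u_{ij}$. For $t\ge2$, add an arc $(j_1,j_t)$ of gain $1$ if $j\in C$. If $j\notin C$, add instead an arc $(i,j_t)$ of gain $u_{ij}$ from each buyer who values $j$. This is a market network with $O(N')$ arcs. The root, the buyers in $C$ and the nodes $j_1$ with $j\in C$ form an admissible set.

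Take an equilibrium of the network, and let $p_j$ be the price of $j_1$. Every step has a tight incoming arc. So $p_j=\max(d_{j1},\max_iu_{ij}p_i)$, and $j_t$ has price $\max(p_j,d_{jt})$. A step with $d_{jt}<p_j$ is therefore paid for entirely by buyers, and a step with $d_{jt}>p_j$ receives none of their money. Buyers always pay $p_j$ per unit. Dividing their payments by $p_j$ gives an equilibrium of the auction.

It remains to find the initial estimate. If buyers spend $y$ on good $j$ in this equilibrium, then $p_j=\phi_j(y)$, where
\[
\phi_j(y)=\min\Bigl\{x\ge d_{j1}:\ x\sum_{t:\,d_{jt}\le x}l_{jt}\ge y\Bigr\}.
\]
Indeed, $p_j$ satisfies the inequality. No smaller $x\ge d_{j1}$ does, because all steps with cost below $p_j$ are sold out at price $p_j$. The sum is nondecreasing in $x$, so $\phi_j$ has the properties required for Lemma~\ref{lem.greedy}. It can be evaluated by binary search over the prefix sums of the step lengths. So Lemma~\ref{lem.greedy} gives the estimate in $O(N'\log N')$ time, and Theorem~\ref{thm.market} completes the proof.
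\end{proof}

\section{Discussion}

Our bounds are nearly linear only when the market has a small cover. For arbitrary markets, the choice $P\le\nu$ in Theorem~\ref{thm.rigid} gives expected time $N+(n+m)k^3$ up to logarithmic factors. So the bound never exceeds that of \cite{GTV26} by more than such factors.

The exponent $8$ comes from about $k^3$ epochs, combined with the $k^{5/2}\sqrt\omega$ cost of refining a window of $\omega$ leaves. A guessing rule with fewer mistakes would lower it. We do not know whether nearly linear time with a polynomial dependence on $k$ can be achieved deterministically.

\end{document}
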